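# How Many Snapshots Does Diffusion Need? Aggregating Time in Evolving Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion on an evolving network is usually studied after cutting the history into windows and merging each window into one snapshot. We ask how many windows, of freely chosen lengths, preserve the spread of every set of time-zero initiators within a factor $1+\varepsilon$ on a network with $N$ nodes.

For the persistent Linear Threshold model, $O(N^2/\varepsilon)$ windows suffice, however long the history. This is optimal up to a factor $O(\log^2(N/\varepsilon))$, provided that $\varepsilon\le 1/50$ and $\varepsilon$ is not exponentially small in $N$. The same bounds hold for the persistent Independent Cascade model with fixed probabilities when the union of the snapshots is acyclic. With cycles, the two models separate: Independent Cascade may need $N^{\Omega(\log N)}$ windows merely to preserve the spread of one node within a factor $N^{0.99}$. For the transient Linear Threshold model, no bound independent of the length of the history exists.

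**Keywords:** Diffusion Maximization; Evolving Social Networks; Temporal Aggregation

## 1. INTRODUCTION

Contacts in a social network come and go, and their order decides where information can travel. Gayraud, Pitoura and Tsaparas [5] accounted for this by extending the Independent Cascade and Linear Threshold models of Kempe et al. [8] to sequences of graphs. Each of their models has a persistent and a transient variant, and performs one diffusion step per snapshot.

Real data seldom arrives as a short sequence of snapshots. The experiments in [5] merge time-stamped contacts into 7, 10 or 16 windows. Merging changes the process, since an item can no longer make two hops inside one window. It is not clear that any number of windows bounded in terms of the population can make up for this. If a small community is observed for a very long time, can its history always be shortened to polynomially many snapshots?

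One might expect the same answer for the two persistent models. With fixed probabilities, both are monotone, submodular and timing-insensitive, and both reduce to reachability over random live edges [5]. We show that the answers differ. Our contributions, for networks on $N$ nodes with fixed edge parameters and initiators at time zero, are the following:

- For the persistent Linear Threshold model, $1+N^2/\varepsilon$ windows preserve the spread of all initiator sets within $1+\varepsilon$. The same holds for the persistent Independent Cascade model if the union graph is acyclic, or if the probabilities entering each node sum to at most one.

- For $2^{-\Omega(N)}\le\varepsilon\le1/50$, both persistent models can need $\Omega(N^2/(\varepsilon\log^2(N/\varepsilon)))$ windows, already on acyclic union graphs.

- On general networks, the persistent Independent Cascade model admits no polynomial bound. For every small $\gamma>0$, the best choice of $N^{\Omega_\gamma(\log N)}$ windows can underestimate a spread by a factor $N^{1-\gamma}$. It can also lead to an initiator that is worse than optimal by a factor $N^{1/2-\gamma}$.

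Section 2 discusses earlier work. Sections 3 and 4 give the models and the problem. Section 5 contains the results and proofs, and Section 6 concludes.

## 2. RELATED WORK

**Choosing windows:** Léo et al. [9] use the same notion of aggregation as we do, with one hop per window. They identify empirically a window length beyond which temporal paths are altered. Allen et al. [2] merge consecutive snapshots greedily, guided by a commutator estimate of the error in a linearized epidemic. Adhikari et al. [1] condense temporal networks using a spectral criterion. The effect of the number of snapshots on the selection of initiators is studied experimentally in [11, 14]. These works raise the general question of faithful aggregation. To our knowledge, no worst-case bounds on the number of windows needed to preserve the spread were known.

**Sparse certificates and sketches:** If every contact transmits, then one earliest-arrival tree per source preserves reachability with $O(N^2)$ contacts, and quadratically many can be necessary [7, 3]. This argument covers a single set of live edges, whereas the spread averages over exponentially many. Sketches [4] summarize the spread by storing samples, but a sketch is not a graph sequence. Our lower bounds concern aggregation and do not apply to arbitrary data structures.

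**Techniques:** We use the live-edge method of [8, 5]. Merging ordered states with nearly equal future value is the idea behind the rounding of monotone branching programs [10, 6], and our upper bound adapts it to networks with cycles and to all initiator sets at once. The amplifier in Section 5.3 is due to Moore and Shannon [12] and Valiant [13].

## 3. PRELIMINARIES

**Evolving graphs:** Let $\mathcal G=(G^1,\dots,G^n)$ be a sequence of directed graphs on a set $V$ of $N\ge2$ nodes, and let $G_U$ be their union. Each edge $e$ of $G_U$ has a value $p_e\in[0,1]$ that does not change over time. A *contact* is an occurrence of an edge in a snapshot.

A *journey* is a simple path together with contacts for its edges at strictly increasing times. A time-respecting walk can always be shortened to a journey. A *word* is a sequence of edges, read as a graph sequence with one edge per snapshot.

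**Persistent diffusion:** The initiators $S$ are active at time 0. Step $t$ takes place on $G^t$, and only nodes activated before that step exert influence. We use the two persistent models of [5].

- In the *persistent Independent Cascade* model (pEIC), an active node $u$ makes one attempt on $v$, at the next contact of $(u,v)$. The attempt succeeds with probability $p_{uv}$.
- In the *persistent Linear Threshold* model (pELT), the values entering each node sum to at most 1. Node $v$ collects the weight $p_{uv}$ at the first contact of $(u,v)$ after $u$ becomes active. It is activated when its total reaches a threshold drawn uniformly from $[0,1]$.

The *spread* $\sigma_{\mathcal G}(S)$ is the expected final number of active nodes. Delaying an initiator never helps in these two models [5].

**Live edges:** For pEIC, make each edge $e$ *live* independently with probability $p_e$. For pELT, let each node independently select at most one incoming edge to be live, choosing $e$ with probability $p_e$. The other edges are *dead*.

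In both models, the active nodes are distributed as the nodes reached from $S$ by live journeys [5, Theorems 1 and 2]. For pELT, the reason is that an inactive node whose total rises from $x$ to $x'$ is activated with conditional probability $(x'-x)/(1-x)$ under either description. We work with live edges throughout.

## 4. PROBLEM DEFINITION

A *partition* $0=\tau_0<\tau_1<\dots<\tau_m=n$ divides time into $m$ *windows* $(\tau_{j-1},\tau_j]$. For $0<j<m$ we say that there is a *cut* between snapshots $\tau_j$ and $\tau_j+1$. The *aggregated sequence* is $\mathcal H=(H^1,\dots,H^m)$, where $H^j$ is the union of the snapshots in window $j$. Edge values are unchanged.

Call a journey of $\mathcal G$ *separated* if there is a cut between every two of its consecutive contacts. A path can be traversed in $\mathcal H$ exactly when it carries a separated journey of $\mathcal G$. The two sequences have the same union graph, so we may use the same live edges for both. In the persistent models, every node activated in $\mathcal H$ is then also activated in $\mathcal G$.

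**Problem 1 (Faithful Aggregation).** *Given $\mathcal G$, a diffusion model and $\varepsilon\in(0,1]$, find a partition with few windows such that $\sigma_{\mathcal G}(S)$ and $\sigma_{\mathcal H}(S)$ are within a factor $1+\varepsilon$ of each other for every $S\subseteq V$.*

We call such a partition *$\varepsilon$-faithful*. For any budget, an $\alpha$-approximate set of initiators for $\mathcal H$ is then $\alpha/(1+\varepsilon)$-approximate for $\mathcal G$.

## 5. AGGREGATION UNDER THE EVOLVING MODELS

### 5.1 Persistent Models: An Upper Bound

We will end a window as soon as waiting has reduced the future value of some node by $\varepsilon$. A *clock* is a non-increasing function $g:\{0,\dots,n\}\to[0,N]$.

**Lemma 1.** *For any $r$ clocks there is a partition with at most $1+rN/\varepsilon$ windows such that $g(\tau_{j-1}+1)-g(\tau_j)\le\varepsilon$ for each clock $g$ and each $j$.*

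**Proof.** Given $\tau_{j-1}<n$, take the largest $\tau_j\le n$ that satisfies the inequalities. The choice $\tau_{j-1}+1$ always does. If $\tau_j<n$, some clock drops by more than $\varepsilon$ between $\tau_{j-1}+1$ and $\tau_j+1$. These intervals do not overlap, and the clocks drop by at most $rN$ in total. □

Fix a partition, the initiators $S$ and the live edges. Let $A_j$ be the active set after $j$ steps on $\mathcal H$. Let $R_u(t)$ be the set of nodes, including $u$, that $u$ reaches by live journeys of $\mathcal G$ using only times greater than $t$.

We say that a node $w$ is *charged to* $(j,u)$ if

1. $u\in A_j\setminus A_{j-1}$;
2. $w\notin R_u(\tau_j)$; and
3. some live journey $J$ from $u$ to $w$ uses only times greater than $\tau_{j-1}+1$ and meets $A_j$ only in $u$.

**Lemma 2.** *Every node that is activated in $\mathcal G$ but not in $\mathcal H$ is charged.*

**Proof.** Let $U_j=\bigcup_{x\in A_j}R_x(\tau_j)$. Then $U_0$ is the final active set in $\mathcal G$, and $U_m$ is the final active set in $\mathcal H$. So a lost node $w$ lies in $U_{j-1}\setminus U_j$ for some $j$.

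Take a live journey from $A_{j-1}$ to $w$ with times greater than $\tau_{j-1}$, and let $u$ be its last node in $A_j$. Since $w\notin U_j$, we have $w\notin R_u(\tau_j)$. Hence $u\ne w$, and the journey leaves $u$ during window $j$.

If $u$ were in $A_{j-1}$, the next node of the journey would be in $A_j$. Thus $u\notin A_{j-1}$. In particular, $u$ is not the first node, so the journey leaves $u$ at a time greater than $\tau_{j-1}+1$. Its remainder is the required $J$. □

Let $\Delta_{j,u}$ be the number of nodes charged to $(j,u)$. Suppose that for all $S$, $j$ and $u$,

$$\mathbb E\,\Delta_{j,u}\le\varepsilon\Pr[u\in A_j\setminus A_{j-1}].\tag{1}$$

Summing over $j$ and $u$ gives $\sigma_{\mathcal G}(S)-\sigma_{\mathcal H}(S)\le\varepsilon\,\sigma_{\mathcal H}(S)$, so the partition is $\varepsilon$-faithful.

**Theorem 1.** *There is an $\varepsilon$-faithful partition with at most $1+N^2/\varepsilon$ windows for*

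*(a) every pELT instance;*

*(b) every pEIC instance with $\sum_u p_{uv}\le1$ for all $v$;*

*(c) every pEIC instance with an acyclic union graph.*

*In each case, a randomized polynomial-time algorithm finds, with high probability, an $\varepsilon$-faithful partition with at most $1+2N^2/\varepsilon$ windows.*

**Proof.** We define one clock $g_u$ per node, apply Lemma 1, and verify (1).

For (a) and (b), let $\mathcal P_u(t)$ be the set of simple paths from $u$, including the trivial one, that can be traversed after time $t$. Put

$$p(P)=\prod_{e\in P}p_e,\qquad g_u(t)=\sum_{P\in\mathcal P_u(t)}p(P).$$

Under the pELT rule, a simple path $P$ is live with probability $p(P)$, and at most one simple path from $u$ to any given node is live. So $g_u(t)$ equals $\mathbb E|R_u(t)|$ under that rule, and $g_u$ is a clock.

The path of the journey $J$ in a charge to $(j,u)$ belongs to
$$\mathcal J=\mathcal P_u(\tau_{j-1}+1)\setminus\mathcal P_u(\tau_j),$$
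and Lemma 1 gives $\sum_{J\in\mathcal J}p(J)\le\varepsilon$.

(a) At most one live simple path to $u$ meets $S$ exactly in its first node. That path determines when $u$ is activated. Hence the event $u\in A_j\setminus A_{j-1}$ is a disjoint union of events "$P$ is live". Here $P$ ranges over the paths of this form whose earliest traversal in $\mathcal H$ ends at step $j$.

If such a $P$ is live, all its nodes are in $A_j$, so a charging path $J$ meets $P$ only in $u$. The edges of two paths that meet in this way have distinct heads, so both are live with probability $p(P)p(J)$. Summing over $P$ and $J\in\mathcal J$ gives (1).

(b) Condition on $A_{j-1}=F$ and on the states of all edges with tail in $F$. These edges decide whether $A_{j-1}=F$, and they determine $A_j$. All other edges keep their independent distributions. A path that avoids $F$ is therefore live with conditional probability $p(J)$. So the conditional expectation of $\Delta_{j,u}$ is at most $\varepsilon$ if $u\in A_j\setminus F$, and it is zero otherwise.

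(c) Let $g_u(t)=\mathbb E|R_u(t)|$. We have

$$\Delta_{j,u}\le\mathbf 1[u\in A_j\setminus A_{j-1}]\cdot\bigl(|R_u(\tau_{j-1}+1)|-|R_u(\tau_j)|\bigr).\tag{2}$$

The first factor depends only on edges whose head can reach $u$ in $G_U$. The second depends only on edges whose tail can be reached from $u$. An acyclic graph has no edge of both kinds, so the factors are independent and (1) follows.

For the algorithm, estimate all values $g_u(t)$ by averaging $|R_u(t)|$ over the same $O(N^2\varepsilon^{-2}\log(Nn))$ samples of live edges, using the pELT rule in cases (a) and (b). The estimates are themselves clocks. By Hoeffding's inequality, they are all within $\varepsilon/4$ of the true values with high probability. Apply Lemma 1 to them with $\varepsilon/2$. □

The clocks do not depend on $S$, which is why one partition serves every initiator set.

### 5.2 Persistent Models: A Nearly Matching Lower Bound

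We first build a *comparator* $C_K$. It has a source $a$, a sink $b$, a center $v$, and a word $W_K$. An occurrence of its word in a graph sequence is called a *play*.

The comparator $C_0$ has the word $(a,v)(v,b)$, with both values equal to 1. The gap between these two snapshots is a *slot*.

To obtain $C_K$, take $C_{K-1}$ with terminals $a',b'$, and add nodes $a,\bar a,b,\bar b$. The new word plays the same inner comparator twice:

$$W_K=(a,a')\;W_{K-1}\;(b',\bar b)(\bar b,b)\;(a,\bar a)(\bar a,a')\;W_{K-1}\;(b',b).$$

The edges $(a,a')$ and $(b',b)$ have value $1/2$. The edges $(a,\bar a)$ and $(b',\bar b)$ have value 1. The edges $(\bar a,a')$ and $(\bar b,b)$ have value $1/2$ for pELT and 1 for pEIC. In both models, if $(a,a')$ or $(b',b)$ is dead, then its two-edge detour is live.

The graph is acyclic and has $4K+3$ nodes. A play has $Q=2^K$ slots, which we number in time order.

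**Lemma 3.** *The live edges determine independent, uniformly distributed slot numbers $X$ and $Y$ with the following property. Within a play, the earliest live journey from $a$ to $v$ ends just before slot $X$, and the latest live journey from $v$ to $b$ starts just after slot $Y$.*

**Proof.** We use induction on $K$. The earliest journey to $v$ uses the first inner play if $(a,a')$ is live, and the second otherwise. The latest journey from $v$ uses the second inner play if $(b',b)$ is live, and the first otherwise. Thus each level adds an independent fair leading bit to each of $X$ and $Y$. □

A live journey therefore crosses the comparator in one play exactly when $X\le Y$, and two plays always suffice. If $X=Y$, a crossing in one play is separated only if slot $X$ is cut. In particular, preserving the spread *exactly* can take $2^{\Omega(N)}$ windows.

**Theorem 2.** *Let $\varepsilon\le1/50$ and $N\ge42\log_2(N/\varepsilon)$. For both pELT and pEIC, there is an $N$-node instance with an acyclic union graph on which every $\varepsilon$-faithful partition has*

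$$\Omega\!\left(\frac{N^2}{\varepsilon\log^2(N/\varepsilon)}\right)$$

*windows.*

**Proof.** Put $\lambda=\log_2(N/\varepsilon)$. Let $L=2h+1$ be the largest odd integer not exceeding $N/(14\lambda)$. Then $L\ge\max\{3,N/(42\lambda)\}$. Choose $Q=2^K$ with

$$\frac{\sqrt L}{50\varepsilon}<Q\le\frac{\sqrt L}{25\varepsilon},$$

and put $\eta=1/(2Q)$. Note that $Q^2\ge L$ and $1\le K\le\lambda$.

Chain $L$ copies of $C_K$, identifying each sink with the next source. Call the first source $s$ and the last sink $z$. This uses $L(4K+2)+1\le N/2$ nodes, and the remaining nodes are leaves.

A *round* plays comparators $1,\dots,L$ in order. The graph sequence consists of $h+1$ rounds, followed by one snapshot that joins $z$ to all leaves with value 1. The only initiator is $s$. Let $X_i,Y_i$ be the slot numbers of comparator $i$.

*The original sequence.* The diffusion loses a round at comparator $i$ only when $X_i>Y_i$, which has probability $1/2-\eta$. So the leaves are reached with probability at least $f(1/2-\eta)$, where $f(x)=\Pr[\mathrm{Bin}(L,x)\le h]$. We have $f(1/2)=1/2$, and for $x\in[1/2-\eta,1/2]$,

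$$-f'(x)=L\binom{2h}{h}\bigl(x(1-x)\bigr)^h\ge\frac{L}{2\sqrt h}\,(1-4\eta^2h)\ge\frac{\sqrt L}{3}.$$

Hence the leaves are reached with probability at least $1/2+\eta\sqrt L/3$.

*The aggregated sequence.* Suppose that $m\le QL^{3/2}/3456$. Let *cell* $(i,d)$ be the play of comparator $i$ in round $d+1$. Call a cell *thick* if more than $Q/2$ of its slots are cut, and *thin* otherwise. Cells with $d>h$ are regarded as having no cuts. There are at most $2m/Q\le L^{3/2}/1728$ thick cells. In each thin cell, mark exactly $Q/2$ slots that are not cut.

Define a walk with $Z_0=0$. Set $Z_i=Z_{i-1}+1$ if $X_i>Y_i$, or if $X_i=Y_i$ is a marked slot of cell $(i,Z_{i-1})$. Otherwise set $Z_i=Z_{i-1}$.

We claim that a separated live journey from $s$ finishes comparator $i$ no earlier than round $Z_i+1$. By induction, it starts that comparator no earlier than round $Z_{i-1}+1$. If it also finishes in that round, Lemma 3 forces $Z_i=Z_{i-1}$. If it finishes later, the claim holds because $Z_i\le Z_{i-1}+1$. So the leaves are reached in $\mathcal H$ only if $Z_L\le h$.

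The walk steps up with probability $1/2$ in thin cells and $1/2-\eta$ in thick cells. Compare it with the fair walk, which always steps up with probability $1/2$. The fair walk visits a given cell $(i,d)$ with probability at most $1/\sqrt i$. Treating the steps $i\le L/144$ separately, its expected number of visits to thick cells is at most

$$\frac L{144}+\frac{12}{\sqrt L}\cdot\frac{L^{3/2}}{1728}=\frac L{72}.$$

By the chain rule, each such visit contributes $-\tfrac12\ln(1-4\eta^2)\le4\eta^2$ to the relative entropy of the fair walk with respect to $Z$. By Pinsker's inequality, the total variation distance between the two walks is at most $\sqrt{2\eta^2L/72}=\eta\sqrt L/6$. Thus

$$\Pr[Z_L\le h]\le\frac12+\frac{\eta\sqrt L}{6}.$$

*Comparison.* Aggregation lowers the probability of reaching the leaves by at least $\eta\sqrt L/6>2\varepsilon$. There are at least $N/2$ leaves, so

$$\sigma_{\mathcal G}(\{s\})-\sigma_{\mathcal H}(\{s\})>\varepsilon N\ge\varepsilon\,\sigma_{\mathcal H}(\{s\}).$$

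An $\varepsilon$-faithful partition therefore has $m>QL^{3/2}/3456=\Omega(L^2/\varepsilon)$. □

The bound is a product of three factors. There are $L$ comparators, each may be reached in about $\sqrt L$ different rounds, and each of those plays needs about $\sqrt L/\varepsilon$ cuts.

### 5.3 Persistent EIC Model with Cycles

In a comparator, the arrival time $X$ and the deadline $Y$ are independent, so they rarely coincide. On a network with cycles, the same dead edges can determine both.

Fix $\ell\ge2$. We define a *repair gadget* $\Gamma_K$ with a word $T_K$. The gadget $\Gamma_0$ is $C_0$, with its single slot.

To obtain $\Gamma_K$, take $\Gamma_{K-1}$ with terminals $a',b'$, and add a path $x_0,x_1,\dots,x_\ell$. The new source is $x_0$ and the new sink is $x_\ell$. Each edge $e_i=(x_{i-1},x_i)$ has probability $1-1/\ell$. For $1\le i\le\ell$, add edges $(x_{i-1},a')$ and $(b',x_i)$ of probability 1. The word is

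$$T_K=(e_1\cdots e_\ell)\;B_\ell\,B_{\ell-1}\cdots B_1\;(e_1\cdots e_\ell),\qquad B_i=(x_{i-1},a')\;T_{K-1}\;(b',x_i).$$

Block $B_i$ offers the inner gadget as a replacement for $e_i$. The offers run from the sink toward the source. The gadget has $O(K\ell)$ nodes and $\ell^K$ slots. A slot is indexed by the vector $\mathbf d\in\{1,\dots,\ell\}^K$ of the nested blocks that contain it.

Let $\mathcal E_{\mathbf d}$ be the event that, for every level $k$, the path added at that level has exactly one dead edge, in position $d_k$. These events are disjoint, and

$$\Pr[\mathcal E_{\mathbf d}]=\left(\tfrac1\ell\bigl(1-\tfrac1\ell\bigr)^{\ell-1}\right)^K\ge(e\ell)^{-K}.\tag{3}$$

**Lemma 4.** *On the event $\mathcal E_{\mathbf d}$, some live journey crosses $\Gamma_K$ within one play. Every such journey uses the two contacts on either side of slot $\mathbf d$.*

**Proof.** We use induction on $K$, the case $K=0$ being clear. Let $d=d_K$. A journey can follow the path to $x_{d-1}$, cross the inner gadget during $B_d$, and then follow the path from $x_d$.

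Conversely, since $e_d$ is dead, a crossing journey must at some point pass from the left part $\{x_0,\dots,x_{d-1}\}$, through the inner gadget, to the right part $\{x_d,\dots,x_\ell\}$.

One contact between the left part and the inner gadget opens $B_d$, and all the others come after $B_d$. One contact between the inner gadget and the right part closes $B_d$, and all the others come before $B_d$. Entry precedes exit, so the journey uses the opening and closing contacts of $B_d$. Between them it crosses $\Gamma_{K-1}$ within a single play, and the induction hypothesis applies. □

Each level thus multiplies the number of indispensable cuts by $\ell$, while their total importance falls by only a constant factor.

**Theorem 3.** *Fix $0<\gamma<1/2$. For all sufficiently large $N$, each of the following holds on some $N$-node pEIC instance, for every partition with at most $N^{(\gamma^2/50)\ln N}$ windows.*

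*(a) A fixed node $s$ satisfies $\sigma_{\mathcal G}(\{s\})\ge N^{1-\gamma}\,\sigma_{\mathcal H}(\{s\})$. The snapshots may be taken to be undirected.*

*(b) Every single initiator that is optimal for $\mathcal H$ is worse than optimal for $\mathcal G$ by a factor of at least $N^{1/2-\gamma}$.*

**Proof.** Let
$$\ell=\lceil N^{\gamma/2}\rceil,\qquad K=\lfloor(\gamma/20)\ln N\rfloor,\qquad \delta=e^{-K}/2.$$
For large $N$, the partitions in question have at most $\ell^K/2$ cuts.

Call a two-terminal network with a word an *$(\alpha,\beta)$-gadget* if

- a live journey crosses it with probability at least $\alpha$, and
- for every set of at most $\ell^K/2$ cuts, a separated live journey crosses it with probability at most $\beta$.

Let $\rho$ be the crossing probability of $\Gamma_K$. At least half of its slots remain uncut. By Lemma 4 and (3), it is a $(\rho,\rho-\delta)$-gadget.

*Composition.* We join disjoint gadgets in series or in parallel, and concatenate their words. A simple path between the terminals crosses both parts in the first case, and stays in one part in the second. The parts are independent. So both parameters combine as $xy$ in series and as $1-(1-x)(1-y)$ in parallel. A two-edge path with probabilities $c$ and 1 is a $(c,c)$-gadget.

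Let $\varphi=(\sqrt5-1)/2$. If $\rho\ge\varphi$, put $\Gamma_K$ in series with such a path, taking $c=\varphi/\rho$. Otherwise put it in parallel with one, taking $1-c=(1-\varphi)/(1-\rho)$. The gap $\delta$ is multiplied by at least $\varphi$ or $1-\varphi$, respectively. Either way we obtain a $(\varphi,\varphi-\delta/3)$-gadget.

*Amplification.* Following [12, 13], place two series pairs of a gadget in parallel. This applies the increasing map $\psi(x)=1-(1-x^2)^2$ to both parameters. We have $\psi(\varphi)=\varphi$, and for $1/4\le x\le\varphi$,

$$\varphi-\psi(x)=(\varphi-x)\bigl(1+x(1-x)(x+1/\varphi)\bigr)\ge\tfrac43(\varphi-x).$$

After $\lceil\log_{4/3}(3/\delta)\rceil$ iterations, the second parameter is below $1/4$. Since $2\psi(x)\le(2x)^2$, another $\lceil\log_2\log_2N\rceil$ iterations bring it below $1/N$.

Each iteration multiplies the size by at most four, and $\log_{4/3}4<5$. We obtain a $(\varphi,1/N)$-gadget whose number of nodes is

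$$N_0=O(K\ell\,\delta^{-5}\log^2N)=O(N^{3\gamma/4}\log^3N)=o(N^\gamma).$$

(a) Let $s$ be the source of this gadget. In a final snapshot, join the sink to $N-N_0$ leaves with probability 1. Then

$$\sigma_{\mathcal G}(\{s\})\ge\varphi(N-N_0)\ge N/2,\qquad \sigma_{\mathcal H}(\{s\})\le N_0+1\le N^\gamma/2.$$

The proof of Lemma 4 and the composition rules remain valid when contacts can be used in both directions. This gives the undirected version.

(b) Take $M=\lfloor N^{(1-\gamma)/2}\rfloor$ directed copies of the gadget with a common source $s$, and play them in turn. In a final snapshot, join each sink to its own $\Lambda=\lfloor N/M\rfloor-N_0$ leaves with probability 1. Any remaining nodes are isolated. Note that $\Lambda\sim N^{(1+\gamma)/2}$.

In $\mathcal H$, each sink has spread greater than $\Lambda$, while $s$ has spread at most $MN_0+1=o(\Lambda)$. So $s$ is not optimal for $\mathcal H$.

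In $\mathcal G$, the spread of $s$ is at least $\varphi M\Lambda\ge N/2$, while every other node has spread at most $N/M$. The ratio is at least $M/2\ge N^{1/2-\gamma}$. □

The number of windows can still be bounded independently of $n$. Let $\mu$ be the largest expected number of dead edges inside a strongly connected component of $G_U$.

**Theorem 4.** *Every pEIC instance has an $\varepsilon$-faithful partition with at most $1+2^NN^2/\varepsilon$ windows. It also has one with $N^{O(\mu+\log(N/\varepsilon))}$ windows.*

**Proof.** For $u\notin F\subseteq V$, define $R_u^F(t)$ like $R_u(t)$, using only journeys that avoid $F$. Apply Lemma 1 to all the clocks $\mathbb E|R^F_u(t)|$.

Condition on $A_{j-1}=F$ and on the edges with tail in $F$, as in Theorem 1(b). Every node charged to $(j,u)$ lies in $R_u^F(\tau_{j-1}+1)\setminus R_u^F(\tau_j)$. This set depends only on the other edges, so its expected size is at most $\varepsilon$. This proves (1) and the first bound.

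For the second bound, let $D_u$ be the set of dead edges inside the component of $u$. An edge on which both factors of (2) depend lies inside that component. Hence the factors are independent given $D_u$.

Put $r=\lceil2\mu+\log_2(2N^2/\varepsilon)\rceil$. Apply Lemma 1 with $\varepsilon/2$ to the clocks $\mathbb E\bigl[|R_u(t)|\bigm| D_u=D\bigr]$ for all $u$ and all possible $D$ with $|D|\le r$. There are at most $N^{2r+1}$ of them. By (2), the expected number of charges to nodes $u$ with $|D_u|\le r$ is at most $(\varepsilon/2)\sigma_{\mathcal H}(S)$.

Markov's inequality applied to $2^{|D_u|}$ gives
$$\Pr[|D_u|>r]\le e^\mu2^{-r}\le\varepsilon/(2N^2).$$
So the outcomes in which some $|D_u|$ exceeds $r$ add at most $\varepsilon/2$ to the expected loss. For nonempty $S$, this is at most $(\varepsilon/2)\sigma_{\mathcal H}(S)$. □

In the directed instances of Theorem 3, each nontrivial strongly connected component lies in one copy of $\Gamma_K$, so $\mu\le K\le\ln N$. For constant $\varepsilon$, the worst case over networks with $\mu\le\ln N$ is therefore $N^{\Theta(\log N)}$ windows.

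### 5.4 Transient Models

In the *transient Linear Threshold* model (tELT) of [5], a node compares its threshold with the weight of its active neighbors in the current snapshot only. Merging snapshots can then create influence.

**Lemma 5.** *For $N=k^2$ and every $n\ge k$, there is a tELT instance on which every partition with at most $n/k$ windows overestimates some spread by a factor greater than $k/2$.*

**Proof.** Take initiators $u_0,\dots,u_{k-1}$ and $k^2-k$ other nodes. Snapshot $t$ joins $u_{t\bmod k}$ to all the other $k^2-k$ nodes with weight $1/k$. Each of them is activated with probability $1/k$, so the spread is $2k-1$. Some window has length at least $k$ and so contains every edge. The aggregated spread is therefore $k^2$. □

In the *transient Independent Cascade* model (tEIC), a node transmits only in the step after its activation. With initiators at time zero, no activation occurs after step $N-1$. Keeping the first $N-1$ snapshots and merging the rest is therefore exact.

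### 5.5 Summary of Bounds

**Table 1: Worst-case number of windows in an $\varepsilon$-faithful partition.** Edge values are fixed and initiators start at time zero. The first two lower bounds assume the parameter range of Theorem 2.

| Model | Sufficient | Necessary |
|---|---|---|
| pELT | $1+N^2/\varepsilon$ | $\Omega\bigl(N^2/(\varepsilon\log^2(N/\varepsilon))\bigr)$ |
| pEIC, acyclic | $1+N^2/\varepsilon$ | $\Omega\bigl(N^2/(\varepsilon\log^2(N/\varepsilon))\bigr)$ |
| pEIC, incoming sums at most 1 | $1+N^2/\varepsilon$ | not studied |
| pEIC, $\mu\le\ln N$, constant $\varepsilon$ | $N^{O(\log N)}$ | $N^{\Omega(\log N)}$ |
| pEIC, general | $1+2^NN^2/\varepsilon$ | $N^{\Omega(\log N)}$ |
| tELT | $n$ | $\Omega(n/\sqrt N)$ |
| tEIC | $N$ | not studied |

## 6. DISCUSSION AND CONCLUSIONS

We asked whether the history of an evolving network can always be merged into polynomially many snapshots without noticeably changing the spread. It can under the persistent Linear Threshold model, and it cannot under the persistent Independent Cascade model with fixed probabilities.

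The difference comes from alternative routes. Under Linear Threshold, at most one live path joins two given nodes, so the loss is a sum of path weights. Under Independent Cascade, a dead edge can force the diffusion onto a detour and fix both when it arrives and when it must leave. Cycles allow such detours to be nested.

Two gaps remain. The bounds of Theorems 1 and 2 differ by a squared logarithm. More substantially, we have not determined the growth rate for unrestricted pEIC instances, which for constant $\varepsilon$ lies between $N^{\Omega(\log N)}$ and $2^{O(N)}$. It would also be interesting to choose windows online, since our clocks depend on future contacts.
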